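# Sharp Limits on the Optimum Sample Size for Interval Estimation in Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes stopping time for estimating a binomial proportion by an interval of fixed width $2h$ when each sample costs $c$. Yaacoub, Moustakides and Mei proved that, for a symmetric Beta prior, it lies between two multiples of $|\log c|$. They conjectured that it is bounded above and below for every prior. We show that the conjecture is false in general and identify exactly the priors for which each half holds. For fixed $h$ and every prior not concentrated on $\{0,1\}$, we find the limits as $c\to0$ of the smallest and largest sample sizes divided by $|\log c|$. Under full support they are $1/|\log(1-2h)|$ and $2/|\log(1-4h^2)|$. When the prior is a Beta density times a positive continuous function, we determine both sample sizes up to an $o(1)$ term inside an integer rounding. For these priors we also give an explicit stopping rule whose total cost exceeds the optimum by $o(c)$.

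## I. Introduction

Interval estimation of a binomial proportion $\theta$ is a standard task in clinical trials, quality control and simulation. For a fixed sample size the methods are well understood; see the survey [1]. The number of samples needed for a given width depends strongly on $\theta$, however, which makes it attractive to let the data decide when to stop.

Sequential fixed-width intervals with frequentist coverage are studied in [2]–[5]. On the Bayesian side, Cabilio [6] treats point estimation of $\theta$, and Gleser and Kunte [7] obtain asymptotically optimal rules when the length of the interval is part of the loss. Ray [8] gives general sufficient conditions for a Bayes procedure to have a bounded sample size.

Our starting point is the work of Yaacoub, Moustakides and Mei [9]. They minimize the average sample size under a prior-averaged coverage constraint, and reduce this to an optimal stopping problem with cost $c$ per sample. Their Theorem 2 states that, for a symmetric Beta prior, the optimum stopping time satisfies
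$$K_0|\log c|\le T_{\rm o}\le K_1|\log c|.\tag{1}$$
The leading coefficients in their proof are $1/|\log(\frac12-h)|$ and $1/(2h^2)$. They conjecture that deterministic upper and lower limits exist for every prior, and prove the existence of an upper limit when the posterior variance vanishes uniformly. We know of no later work that settles the conjecture or sharpens (1).

Our objective is to do both. Theorem 1 gives a necessary and sufficient condition for each half of the conjecture. Theorem 2 gives the best asymptotic coefficients in (1) for any prior not concentrated on $\{0,1\}$. For priors of Beta type, which include all Beta densities, Theorem 3 locates the entire stopping boundary and Theorem 4 determines the two limits to within one sample. Theorems 2–4 are asymptotic as $c\to0$, with $h$ and the prior fixed.

Several of our tools come from sequential testing. Enclosing the Bayes boundary between two level sets of the posterior risk is the idea of Schwarz [10], who also studied second-order corrections [11]. The correction factor in Theorem 3 is an analogue of the numbers with which Lorden [12] obtained nearly optimal tests for finitely many parameter values. The random walk problem that produces this factor is of the kind solved by ladder variables in [13]. Uniform posterior concentration under full support is due to Diaconis and Freedman [14]. What is specific to our problem is that the interval moves with the data, and that the earliest stopping occurs at the edges of the state space, where the usual Laplace expansion fails.

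Section II sets up the problem. Section III states the results, Section IV compares them with those of [9], and Section V concludes. The longer proofs are in the Appendix.

## II. Framework

Given $\theta$, let $X_1,X_2,\ldots$ be i.i.d. Bernoulli($\theta$), and let $S_t=X_1+\cdots+X_t$. Fix $h\in(0,\frac12)$, and call a closed interval of length $2h$ a *window*. The prior $\Pi$ is a probability measure on $[0,1]$ with support $\mathcal S$.

We assume throughout that $\Pi((0,1))>0$, so that every finite sequence of outcomes has positive probability. In the excluded case one sample reveals $\theta$.

Let $\Pi_{t,s}$ be the posterior in the *state* $(t,s)$, that is, given $S_t=s$. The smallest posterior probability of missing $\theta$ is
$$C_t(s)=\inf_z\Pi_{t,s}(|\theta-z|>h).$$
We write $C_t$ for $C_t(S_t)$. This process is a supermartingale, since a window can be kept after a new sample. Also, $C_t(s)=0$ if and only if the support of $\Pi_{t,s}$ has diameter at most $2h$. As in [9], the problem is to minimize
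$$\mathsf J(T)=\mathsf E[cT+C_T]$$
over stopping times $T\ge0$.

### A. The Optimum Stopping Time

We use the following classical fact [15]. If integrable adapted rewards are bounded above and tend to $-\infty$, then it is optimal to stop the first time that no continuation has a strictly larger conditional expected reward.

Define
$$G_t(s)=\sup_{\tau\ge1}\frac{\mathsf E[C_t-C_{t+\tau}\mid S_t=s]}{\mathsf E[\tau\mid S_t=s]},\tag{2}$$
where $\tau$ ranges over stopping times of the future samples with finite mean. This is the best available reduction of risk per sample, and it does not depend on $c$. Continuing is strictly better than stopping exactly when $G_t(s)>c$. The optimum stopping time is therefore
$$T_{\rm o}=T_{\rm o}(c)=\inf\{t\ge0:G_t(S_t)\le c\}.\tag{3}$$
Let $t_{\rm lo}$ and $t_{\rm up}$ be its infimum and supremum over all sample paths.

**Remark 1.** In [9] a finite horizon $N$ is imposed. By truncation of stopping times, the optimal residual costs with horizon $N$ decrease to those without a horizon. Hence the corresponding stopping times increase to $T_{\rm o}$ on every path, and they equal $T_{\rm o}$ once $N\ge t_{\rm up}$. Thus $t_{\rm lo}$ and $t_{\rm up}$ are the best limits valid for all large horizons.

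**Lemma 1.** *In every state,*
$$\frac{h^2C_t(s)}{2\log(4/C_t(s))}\le G_t(s)\le C_t(s),$$
*where the left side is read as $0$ if $C_t(s)=0$.*

*Proof.* The upper bound is immediate. Write $C=C_t(s)$. If $C=0$, all later risks vanish and $G_t(s)=0$. Otherwise take
$$n=\lceil\log(4/C)/(2h^2)\rceil\le\log(4/C)/h^2$$
new samples and center a window at their mean. Hoeffding's inequality gives $\mathsf E[C_{t+n}\mid S_t=s]\le2e^{-2h^2n}\le C/2$. Hence $G_t(s)\ge C/(2n)$. ∎

### B. Exponential Decay of the Posterior Risk

For $x\in[0,1]$ let $g_x(\theta)=\theta^x(1-\theta)^{1-x}$, with $0^0=1$. This function increases strictly on $[0,x]$ and decreases strictly on $[x,1]$. With $\sup\varnothing=0$, put
$$R(x)=\frac{\sup\big\{\min\{g_x(u),g_x(v)\}:u,v\in\mathcal S,\ v-u>2h\big\}}{\max_{\mathcal S}g_x}.\tag{4}$$
In a *sequence of states* we let $t\to\infty$, possibly along a subsequence, with $s$ depending on $t$. We write $x_t=s/t$.

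**Lemma 2.** *Consider a sequence of states with $x_t\to x$. Suppose that (a) $0<x<1$, or (b) $x_t=x$ throughout, or (c) $\Pi$ has no atom at $0$ or $1$. Then, for every relatively open $U\subset[0,1]$ that meets $\mathcal S$,*
$$\Big(\int_Ug_{x_t}^t\,d\Pi\Big)^{1/t}\to\sup_{U\cap\mathcal S}g_x.\tag{5}$$
*The posterior mass of any neighborhood of the set of maximizers of $g_x$ on $\mathcal S$ tends to $1$. Moreover, $C_t(s)^{1/t}$ and $G_t(s)^{1/t}$ both tend to $R(x)$.*

*Proof.* See the Appendix. ∎

## III. Properties of the Optimum Stopping Time

In our notation, the conjecture of [9] makes two claims about every prior:

- **i)** $t_{\rm up}<\infty$ for every $c>0$;
- **ii)** $t_{\rm lo}\ge1$ for all sufficiently small $c$.

### A. Resolution of the Conjecture

Call $(a,b)$ a *gap* if $0<a<b<1$, both $a$ and $b$ belong to $\mathcal S$, and $\Pi((a,b))=0$. Call the gap *wide* if $b-a>2h$, or if $b-a=2h$ and at least one of $a,b$ is not an atom of $\Pi$.

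**Theorem 1.** *Property i) holds if and only if the prior has no wide gap. If it has one, then $t_{\rm up}=\infty$ for all sufficiently small $c$. Property ii) holds if and only if $\mathcal S$ has diameter greater than $2h$.*

*Proof.* See the Appendix. ∎

**Remark 2.** The prior with equal masses at $0.4$ and $0.6$ is left undecided in [9, Remark 3]. It violates i) exactly when $h<0.1$. In that case the problem is a test of two simple hypotheses, whose Bayes solution is Wald's sequential probability ratio test. The failure is not confined to discrete priors: the uniform density on $[0,0.4]\cup[0.6,1]$ violates i) for $h\le0.1$.

### B. Growth of the Two Limits

Let $R_-=\inf_{[0,1]}R$, $R_+=\sup_{[0,1]}R$ and $\rho=\sqrt{1-4h^2}$. We first evaluate $R$ under full support.

For $0<x<1$, the function $\log\{g_x(u+2h)/g_x(u)\}$ has negative derivative in $u\in(0,1-2h)$ and runs from $+\infty$ to $-\infty$. There are therefore unique smooth functions $u=u(x)$ and $v=v(x)$ with
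$$v=u+2h,\qquad g_x(u)=g_x(v),\qquad 0<u<x<v<1.\tag{6}$$

**Lemma 3.** *Let $\mathcal S=[0,1]$. Then $R(0)=R(1)=1-2h$. For $0<x<1$ we have $R(x)=g_x(u(x))/g_x(x)$ and $1-2h<R(x)\le\rho$, with equality exactly at $x=\frac12$.*

*Proof.* By unimodality and continuity, the supremum in (4) may be taken over pairs at distance exactly $2h$. This gives $R(0)$ and $R(1)$. For $0<x<1$, shifting the pair (6) in either direction lowers one of its two values, so this pair is the best.

The pair $u'=(1-2h)x$, $v'=u'+2h$ satisfies $g_x(u')/g_x(x)>(1-2h)^x$ and $g_x(v')/g_x(x)>(1-2h)^{1-x}$. Hence $R(x)>1-2h$.

The weighted arithmetic-geometric mean inequality and the Cauchy–Schwarz inequality give
$$\begin{aligned}R(x)&=\Big(\frac{\sqrt{uv}}{x}\Big)^x\Big(\frac{\sqrt{(1-u)(1-v)}}{1-x}\Big)^{1-x}\\&\le\sqrt{uv}+\sqrt{(1-v)(1-u)}\le\sqrt{(u+1-v)(v+1-u)}=\rho.\end{aligned}$$
Equality in the last inequality requires $u+v=1$, and then (6) forces $x=\frac12$. Finally, $R(\frac12)=\rho$. ∎

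**Theorem 2.** *For every prior with $\Pi((0,1))>0$,*
$$\lim_{c\to0}\frac{t_{\rm lo}}{|\log c|}=\frac1{|\log R_-|},\qquad\lim_{c\to0}\frac{t_{\rm up}}{|\log c|}=\frac1{|\log R_+|},$$
*where $1/\infty=0$ and $1/0=\infty$. In particular, for every prior with full support,*
$$t_{\rm lo}\sim\frac{|\log c|}{|\log(1-2h)|},\qquad t_{\rm up}\sim\frac{2|\log c|}{|\log(1-4h^2)|}.$$

*Proof.* See the Appendix. ∎

Consequently, (1) holds for small $c$ with some positive finite constants if and only if $R_->0$ and $R_+<1$. The best asymptotic constants depend on the prior only through its support.

### C. Densities of Beta Type as Priors

We say that the prior is of *Beta type* if it has a density
$$f(\theta)=\theta^{p-1}(1-\theta)^{q-1}w(\theta),\qquad p,q>0,$$
with $w$ continuous and positive on $[0,1]$. For $0<x<1$ and $u,v$ as in (6), define
$$\lambda_-=\frac{x-u}{u(1-u)},\qquad\lambda_+=\frac{v-x}{v(1-v)},\qquad\nu=\frac{\lambda_+}{\lambda_-+\lambda_+},$$
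$$\xi=u^\nu v^{1-\nu},\qquad\eta=(1-u)^\nu(1-v)^{1-\nu}.$$
The next lemma refines Lemma 2, both in the interior and at the edges.

**Lemma 4.** *Let the prior be of Beta type, and consider a sequence of states with $x_t\to x$.*

*i) If $0<x<1$, then*
$$C_t(s)\sim\frac{f(u)^\nu f(v)^{1-\nu}}{f(x)\sqrt{2\pi x(1-x)}}\Big(\frac1{\lambda_-}+\frac1{\lambda_+}\Big)\frac{R(x_t)^t}{\sqrt t},\tag{7}$$
*and, for fixed $0\le k\le n$,*
$$\frac{C_{t+n}(s+k)}{C_t(s)}\to\Big(\frac\xi x\Big)^k\Big(\frac\eta{1-x}\Big)^{n-k}.\tag{8}$$

*ii) If $x=0$, then $C_{t+1}(s)/C_t(s)\to1-2h$. If also $s\ge1$ throughout, then $C_t(s)/C_t(0)\to\infty$. Furthermore,*
$$C_t(0)\sim\frac{f(2h)}{w(0)\Gamma(p)}\,t^{p-1}(1-2h)^{t+1}.\tag{9}$$
*The symmetric statements hold at $x=1$.*

*Proof.* See the Appendix. ∎

Write $\mathsf P_x,\mathsf E_x$ for probability and expectation given $\theta=x$. Lemma 4 leads us to the process
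$$Y_n=\Big(\frac\xi x\Big)^{S_n}\Big(\frac\eta{1-x}\Big)^{n-S_n}\quad(0<x<1),\qquad Y_n=(1-2h)^n\quad(x=0,1),$$
and to the function
$$L(x)=\exp\Big\{-\sum_{n\ge1}\frac1n\,\mathsf E_x\min\{1,Y_n\}\Big\}.\tag{10}$$
This function depends on $h$ but not on the prior. At $x=\frac12$ we have $Y_n=\rho^n$, so
$$L(0)=L(1)=2h,\qquad L(\tfrac12)=1-\rho.$$

**Lemma 5.** *The function $L$ is positive and continuous on $[0,1]$, and $\sup_x\mathsf E_x\sqrt{Y_1}<1$. With $\sigma=\inf\{n\ge1:Y_n\le1\}$ and $\tau$ ranging over stopping times with finite mean,*
$$\sup_{\tau\ge1}\frac{\mathsf E_x[1-Y_\tau]}{\mathsf E_x\tau}=\frac{\mathsf E_x[1-Y_\sigma]}{\mathsf E_x\sigma}=L(x).\tag{11}$$

*Proof.* See the Appendix. ∎

We can now describe the whole stopping boundary. Consider the rule
$$T_*=\inf\{t\ge1:L(S_t/t)\,C_t(S_t)\le c\},$$
which requires no backward recursion.

**Theorem 3.** *For a prior of Beta type,*
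$$\lim_{t\to\infty}\ \max_{0\le s\le t}\Big|\frac{G_t(s)}{C_t(s)}-L(s/t)\Big|=0.\tag{12}$$
*For each $\epsilon\in(0,1)$ and all sufficiently small $c$, on every sample path,*
$$T_{\rm o}((1+\epsilon)c)\le T_*\le T_{\rm o}((1-\epsilon)c).\tag{13}$$
*Moreover, $\mathsf J(T_*)=\mathsf J(T_{\rm o})+o(c)$ as $c\to0$.*

*Proof.* See the Appendix. ∎

Because (12) is uniform up to $s=0$ and $s=t$, it determines both extreme sample sizes. Put
$$\kappa_{\rm up}=\frac{(1-\rho)\rho^2}{h\sqrt{2\pi}}\cdot\frac{\sqrt{f(\frac12-h)f(\frac12+h)}}{f(\frac12)},$$
$$\kappa_0=\frac{2h(1-2h)f(2h)}{w(0)\Gamma(p)},\qquad\kappa_1=\frac{2h(1-2h)f(1-2h)}{w(1)\Gamma(q)}.$$
Let $\kappa_{\rm lo}$ equal $\kappa_0$ if $p<q$, $\kappa_1$ if $q<p$, and $\min\{\kappa_0,\kappa_1\}$ if $p=q$.

**Theorem 4.** *Let the prior be of Beta type. For small $c$, let $y_{\rm lo}$ and $y_{\rm up}$ be the largest solutions of*
$$\kappa_{\rm lo}\,y^{\min\{p,q\}-1}(1-2h)^y=c\qquad\text{and}\qquad\kappa_{\rm up}\,y^{-1/2}\rho^y=c,\tag{14}$$
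*respectively. Then, as $c\to0$,*
$$t_{\rm lo}=\lceil y_{\rm lo}+o(1)\rceil,\qquad t_{\rm up}=\lceil y_{\rm up}+o(1)\rceil.$$
*In particular,*
$$t_{\rm lo}=\frac{|\log c|+(\min\{p,q\}-1)\log|\log c|}{|\log(1-2h)|}+O(1),\qquad t_{\rm up}=\frac{2|\log c|-\log|\log c|}{|\log(1-4h^2)|}+O(1).$$

*Proof.* See the Appendix. ∎

For small $c$, each limit is thus one of two consecutive integers. It is determined exactly whenever the corresponding root stays a fixed distance from the integers.

## IV. Comparisons

Table I compares the coefficients of $|\log c|$ in the proof of [9, Theorem 2] with the exact ones. The earlier upper coefficient is nearly exact for small $h$. The earlier lower coefficient stays bounded as $h\to0$, whereas the exact one grows like $1/(2h)$.

**Table I.** Leading coefficients, with their values at $h=0.05$.

| | Bound in [9], symmetric Beta prior | Exact value, any prior with full support |
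|---|---|---|
| $t_{\rm lo}$ | $1/\lvert\log(\frac12-h)\rvert\approx1.25$ | $1/\lvert\log(1-2h)\rvert\approx9.49$ |
| $t_{\rm up}$ | $1/(2h^2)=200$ | $2/\lvert\log(1-4h^2)\rvert\approx199.0$ |

For the uniform prior with $h=0.05$ and $c=10^{-4}$, the backward recursion in [9, Fig. 1] gives $t_{\rm lo}=59$ and $t_{\rm up}=561$. Here $\kappa_{\rm lo}=0.09$ and $\kappa_{\rm up}\approx0.03959$, so (14) gives $y_{\rm lo}\approx64.6$ and $y_{\rm up}\approx560.5$. The upper limit is reproduced exactly, while the lower one is overestimated by six samples. Theorem 4 does not bound the error at a given $c$.

We can also compare $T_*$ with the conditional method of [16], which stops when $C_t$ falls below a constant. By Theorem 3, the optimum threshold is asymptotically $c/L(S_t/t)$, which is not constant. For $h=0.05$ it is about twenty times larger at the center than at the edges. This is consistent with the numerical finding in [9] that the conditional method takes more samples than the optimum scheme near $\theta=\frac12$.

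## V. Conclusions

The optimum stopping time is bounded for every sampling cost exactly when the prior has no wide gap. For fixed width and vanishing cost, the support of the prior determines the coefficients of $|\log c|$ in the smallest and largest sample sizes. For priors of Beta type we found these sizes to within one sample, together with an explicit rule that is optimal up to $o(c)$. All of these results concern prior-averaged coverage. They do not address the version of the problem in which coverage is required for each $\theta$.

## Appendix

### Proof of Lemma 2

In each of the three cases, $g_{x_t}\to g_x$ holds $\Pi$-almost everywhere, and $g_{x_t}\le g_x+o(1)$ holds uniformly on $[0,1]$. Indeed, in (a) and (b) the convergence is uniform. In (c) with $x=0$, there is pointwise convergence on $(0,1)$, and $g_{x_t}(\theta)\le(1-\theta)^{1-x_t}$, which tends uniformly to $1-\theta$. The case $x=1$ is symmetric.

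The uniform bound gives the upper half of (5). For the lower half, take $y<\sup_{U\cap\mathcal S}g_x$. The set $U'=U\cap\{g_x>y\}$ has positive mass, and Jensen's inequality gives
$$\Big(\int_Ug_{x_t}^t\,d\Pi\Big)^{1/t}\ge\Pi(U')^{1/t-1}\int_{U'}g_{x_t}\,d\Pi\ge y+o(1).$$
This proves (5). Concentration follows because, outside an open neighborhood of the maximizers, $g_x$ is bounded on $\mathcal S$ by a constant smaller than its maximum.

If $u,v\in\mathcal S$ and $v-u>2h$, choose neighborhoods of $u$ and $v$ that are more than $2h$ apart. Every window misses one of them entirely. Applying (5) and taking the supremum over pairs gives $\liminf C_t(s)^{1/t}\ge R(x)$.

Conversely, let $y$ be the numerator in (4). The set $\{\theta\in\mathcal S:g_x(\theta)>y\}$ has diameter at most $2h$, so some window covers it. On the rest of $\mathcal S$ we have $g_{x_t}\le y+o(1)$. Hence $\limsup C_t(s)^{1/t}\le R(x)$. Lemma 1 transfers the limit to $G_t(s)^{1/t}$. ∎

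In the next two proofs, $\Pi^\circ$ denotes $\Pi$ conditioned on $(0,1)$. It satisfies (c), and it has the same posterior as $\Pi$ whenever $0<s<t$.

### Proof of Theorem 1

If $\mathcal S$ has diameter at most $2h$, then $C_0=0$ and $T_{\rm o}=0$. Otherwise Lemma 1 gives $G_0(0)>0$, and $T_{\rm o}\ge1$ for $c<G_0(0)$. This settles ii).

*Suppose there is no wide gap.* By Lemma 1 it suffices to prove that $\max_sC_t(s)\to0$. Passing to subsequences, we need only treat sequences of states with $x_t\to x$ in which always $s=0$, always $s=t$, or always $0<s<t$.

In the first two cases, Lemma 2(b) shows that the posterior concentrates at an extreme point of $\mathcal S$, so $C_t(s)\to0$.

In the third case, replace $\Pi$ by $\Pi^\circ$, which also has no wide gap. The maximum of $g_x$ on the support is positive. It is attained either at one point or at the two ends of a gap $(a,b)$ containing $x$. If there is one maximizer, or if $b-a<2h$, some window contains a neighborhood of the maximizers, and $C_t(s)\to0$.

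The remaining possibility is that $b-a=2h$ and both ends are atoms. Then
$$\Pi_{t,s}([0,a))\le\frac1{\Pi(\{a\})}\int_{[0,a)}\Big(\frac{g_{x_t}(\theta)}{g_{x_t}(a)}\Big)^t\,d\Pi(\theta)\to0$$
by dominated convergence, because $x>a$. Likewise $\Pi_{t,s}((b,1])\to0$. The window $[a,b]$ therefore gives $C_t(s)\to0$.

*Suppose $(a,b)$ is a wide gap.* Every window has zero prior mass in at least one of $[0,a]$ and $[b,1]$. Hence
$$C_t(s)\ge\frac{\min\{1,O_t(s)\}}{1+O_t(s)},\qquad O_t(s)=\frac{\Pi_{t,s}([b,1])}{\Pi_{t,s}([0,a])}\in(0,\infty).\tag{15}$$
We construct a path on which these odds stay balanced.

Let $\mu_-$ and $\mu_+$ be the means of $\Pi_{t,s}$ conditioned on $[0,a]$ and on $[b,1]$. They satisfy $0<\mu_-\le a<b\le\mu_+<1$. Bayes' formula gives
$$O_{t+1}(s)=\frac{1-\mu_+}{1-\mu_-}\,O_t(s)<O_t(s)<\frac{\mu_+}{\mu_-}\,O_t(s)=O_{t+1}(s+1).\tag{16}$$
In particular, $O_t(s)$ increases in $s$, and $O_t(0)\le O_0(0)$. Define
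$$s_t=\max\{s\le t:O_t(s)\le O_0(0)\}.$$
The first inequality in (16) gives $s_{t+1}\ge s_t$. If $s_t<t$, the second gives $O_{t+1}(s_t+2)>O_t(s_t+1)>O_0(0)$. Thus $s_{t+1}\le s_t+1$ in all cases, and $(s_t)$ is a sample path.

For $a<x<b$, (5) gives $O_t(\lfloor xt\rfloor)^{1/t}\to g_x(b)/g_x(a)$. This limit increases strictly in $x$ and equals $1$ at some $x_*\in(a,b)$. Consequently $s_t/t\to x_*$.

Again by (5), $\mu_-\to a$ and $\mu_+\to b$ along the states $(t-1,s_t)$. Applying (16) at these states, we obtain
$$\frac{O_t(s_t+1)}{O_t(s_t)}\to\frac{b(1-a)}{a(1-b)}<\infty.$$
Since $O_t(s_t)\le O_0(0)<O_t(s_t+1)$ for large $t$, the odds $O_t(s_t)$ are bounded away from $0$ and $\infty$.

By (15) and Lemma 1, $c_0=\inf_tG_t(s_t)>0$. For $c<c_0$ the rule (3) never stops on this path. Every initial segment of the path has positive probability, so $\mathsf P(T_{\rm o}>t)>0$ for all $t$. ∎

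### Proof of Theorem 2

We first show that, for any sequence of states, all limit points of $G_t(s)^{1/t}$ lie in $[R_-,R_+]$. We may assume that $x_t\to x$. Sequences with $s=0$ or $s=t$ are covered by Lemma 2(b). If $0<s<t$ throughout, the limit is $R^\circ(x)$, the function (4) for $\Pi^\circ$. By Lemma 2(a), $R^\circ=R$ on $(0,1)$.

It remains to check that $R^\circ$ is continuous at the endpoints. Given $z_k\to x$, use Lemma 2(c) for $\Pi^\circ$ to choose states $(t_k,s_k)$ with $t_k$ increasing and
$$|s_k/t_k-z_k|<1/k,\qquad|G_{t_k}(s_k)^{1/t_k}-R^\circ(z_k)|<1/k,$$
where $G$ is computed under $\Pi^\circ$. The same lemma, applied to this sequence, gives $R^\circ(z_k)\to R^\circ(x)$. This proves the claim.

If $R_+<r<1$, it follows that $\max_sG_t(s)\le r^t$ for large $t$. Hence
$$\limsup_{c\to0}t_{\rm up}/|\log c|\le1/|\log R_+|.$$
If $0<r<R_-$, then $\min_sG_t(s)\ge r^t$ for large $t$. A zero risk remains zero, so in this case $G_t(s)>0$ in every state and $t_{\rm lo}\to\infty$. Hence
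$$\liminf_{c\to0}t_{\rm lo}/|\log c|\ge1/|\log R_-|.$$
These two inequalities are trivial when $R_+=1$ and $R_-=0$, respectively.

For the reverse inequalities, fix $x\in[0,1]$ and follow the path $S_t=\lfloor xt\rfloor$. By Lemma 2(a) or (b), $G_t(S_t)^{1/t}\to R(x)$. If $R(x)>0$, no term of this sequence is zero. Therefore $T_{\rm o}/|\log c|\to1/|\log R(x)|$ on this path, including when $R(x)$ is $0$ or $1$. Since $t_{\rm lo}\le T_{\rm o}\le t_{\rm up}$, optimizing over $x$ proves both limits. Lemma 3 gives their values under full support. ∎

### Proof of Lemma 4

Write $f_{t,s}(\theta)=\theta^s(1-\theta)^{t-s}f(\theta)$. Then $C_t(s)=D_t(s)/M_t(s)$, where
$$M_t(s)=\int_0^1f_{t,s},\qquad D_t(s)=\min_{0\le z\le1-2h}\Big\{\int_0^zf_{t,s}+\int_{z+2h}^1f_{t,s}\Big\}.$$
The Beta$(s+p,t-s+q)$ law concentrates at $x$, so, with $B$ the Beta function,
$$M_t(s)\sim w(x)\,B(s+p,t-s+q).\tag{17}$$

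We also need a tail estimate. If $z_t\to z\in(x,1)$, then
$$\int_{z_t}^1f_{t,s}\sim\frac{f_{t,s}(z_t)}{t\lambda},\qquad\lambda=\frac{|z-x|}{z(1-z)}.\tag{18}$$
To see this, substitute $\theta=z_t+y/t$. The ratio $(g_{x_t}(\theta)/g_{x_t}(z_t))^t$ tends to $e^{-\lambda y}$. By concavity of $\log g_{x_t}$, it is at most $e^{-\lambda y/2}$ for large $t$. Dominated convergence applies on $\theta\le z+\delta<1$, where $f$ is bounded. The remaining part is exponentially smaller, because $f$ is integrable. The same estimate holds for $\int_0^{z_t}f_{t,s}$ when $z\in(0,x)$.

*Part i).* Consider the window with left end $u(x_t)+y/t$. By (6) and (18), the integral of $f_{t,s}$ outside it equals
$$\frac{g_{x_t}(u(x_t))^t}{t}\Big\{\frac{f(u)}{\lambda_-}e^{\lambda_-y}+\frac{f(v)}{\lambda_+}e^{-\lambda_+y}+o(1)\Big\},$$
uniformly for bounded $y$. Each tail integral is monotone in $y$, so the minimizing $y$ stays bounded.

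The sum of the two exponentials is smallest when $f(u)e^{\lambda_-y}=f(v)e^{-\lambda_+y}$. Its minimum is $f(u)^\nu f(v)^{1-\nu}(\lambda_-^{-1}+\lambda_+^{-1})$. By (17) and Stirling's formula,
$$M_t(s)\sim f(x)\,g_{x_t}(x_t)^t\sqrt{2\pi x(1-x)/t}.$$
Together with Lemma 3, these estimates give (7).

The posterior at $(t+n,s+k)$ is also the posterior at $(t,s)$ for the prior proportional to $\theta^k(1-\theta)^{n-k}f(\theta)$. That prior is again of Beta type. Applying (7) to both priors and dividing gives (8).

*Part ii).* Let $[u_t,v_t]\subset[0,1]$ be an optimal window, and put $r=s+p$. We claim that
$$tu_t/r\to0.\tag{19}$$
Otherwise, along a subsequence, $u_t\ge z_t:=\delta r/t$ for some $\delta>0$. Since $z_t\to0$ and $M_t(s)\le1$, for some constant $K>0$ we would have
$$C_t(s)\ge\int_0^{z_t}f_{t,s}\ge K(1-z_t)^tz_t^r/r=e^{-o(t)}.$$
This contradicts $C_t(s)^{1/t}\to1-2h$, which follows from Lemmas 2 and 3. So (19) holds, and in particular $v_t\to2h$.

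If $u_t>0$, the first-order condition for the window is $f_{t,s}(u_t)=f_{t,s}(v_t)$. By (19), $\theta^{r/2}(1-\theta)^{t-s}$ is increasing on $[0,u_t]$ for large $t$. Bounding this factor of $f_{t,s}$ by its value at $u_t$ and integrating $\theta^{r/2-1}$, we get
$$\int_0^{u_t}f_{t,s}\le(1+o(1))\frac{2u_t}{r}f_{t,s}(u_t)=o\big(f_{t,s}(v_t)/t\big).$$
If $u_t=0$, the lower tail vanishes. In either case (18) yields
$$D_t(s)\sim(1-2h)f_{t,s}(v_t)/t.\tag{20}$$

Now use the same window for $f_{t\pm1,s}=(1-\theta)^{\pm1}f_{t,s}$. The lower tail remains negligible, and (18) gives
$$D_{t\pm1}(s)\le\big((1-2h)^{\pm1}+o(1)\big)D_t(s).$$
Apply the upper sign to the sequence $(t,s)$ and the lower sign to the sequence $(t+1,s)$. This shows that $D_{t+1}(s)/D_t(s)\to1-2h$. By (17), $M_{t+1}(s)/M_t(s)\to1$, and the first assertion follows.

For $s=0$, (19) says that $tu_t\to0$. Thus $f_{t,0}(v_t)\sim f(2h)(1-2h)^t$, while $M_t(0)\sim w(0)\Gamma(p)t^{-p}$. With (20), this proves (9).

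For $s\ge1$, (19) gives $v_t^s(1-v_t)^{t-s}\ge(2h)^s(1-2h)^te^{-o(s)}$. By (20), $D_t(s)/D_t(0)\ge h^s$ for large $t$. Also,
$$\frac{M_t(s)}{M_t(0)}\le\frac{\max w}{\min w}\cdot\frac{B(s+p,t-s+q)}{B(p,t+q)}\le\frac{\max w}{\min w}\Big(\frac{s+p}{t-s+q}\Big)^s.$$
Since $(s+p)/(t-s+q)\to0$, we conclude that $C_t(s)/C_t(0)\to\infty$. ∎

### Proof of Lemma 5

For $0<x<1$, the strict arithmetic-geometric mean inequality gives $\mathsf E_xY_1=\xi+\eta<1$. Therefore
$$\mathsf E_x\sqrt{Y_1}=\sqrt{x\xi}+\sqrt{(1-x)\eta}<1,$$
and this expression is continuous on $(0,1)$.

As $x\to0$, we have $u\to0$ and $v\to2h$, so (6) gives $u^x\to1-2h$. Since $x^x\to1$, this forces $u/x\to0$. Hence $\lambda_-\to\infty$, $\nu\to0$ and $\eta\to1-2h$. It follows that
$$\mathsf E_x\sqrt{Y_1}\to\sqrt{1-2h},\qquad\mathsf E_x\min\{1,Y_n\}\to(1-2h)^n.$$
The same limits hold as $x\to1$. Thus $\sup_x\mathsf E_x\sqrt{Y_1}<1$, and each term of the series in (10) is continuous on $[0,1]$. Since $\mathsf E_x\min\{1,Y_n\}\le(\mathsf E_x\sqrt{Y_1})^n$, the series converges uniformly. So $L$ is continuous and positive.

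Let $L^*\in(0,1]$ be the supremum in (11), and consider the rewards $1-Y_n-L^*n$ for $n\ge1$. Their optimal expected value is at most $0$. It equals $0$, because a stopping time whose ratio is at least $L^*-\delta$ has mean at most $1/(L^*-\delta)$, and hence expected reward at least $-\delta/(L^*-\delta)$.

When $Y_n=y$, continuing is strictly better than stopping if and only if $y\,\mathsf E_x[1-Y_\tau]>L^*\mathsf E_x\tau$ for some $\tau\ge1$. This happens exactly when $y>1$. By the fact quoted in Section II-A, $\sigma$ is optimal, so $L^*=\mathsf E_x[1-Y_\sigma]/\mathsf E_x\sigma$.

Finally, $\sigma$ is the first weak ascending ladder epoch of the random walk $-\log Y_n$, which has positive drift. The Spitzer–Baxter identities [17, Chs. XII and XVIII] state that
$$1-\mathsf E_xY_\sigma=\exp\Big\{-\sum_{n\ge1}\frac{\mathsf E_x[Y_n;Y_n\le1]}n\Big\},\qquad\mathsf E_x\sigma=\exp\Big\{\sum_{n\ge1}\frac{\mathsf P_x(Y_n>1)}n\Big\}.$$
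Their quotient is (10). ∎

### Proof of Theorem 3

Consider any sequence of states with $x_t\to x$. In Steps 1–3, $\mathsf P$ and $\mathsf E$ are conditional on $S_t=s$, and $Y_n^{(t)}=C_{t+n}/C_t$.

The posterior concentrates at $x$, so the probability of each finite word of future outcomes tends to its probability under $\mathsf P_x$. Call a word *admissible* if the latter is positive. By Lemma 4, $Y_n^{(t)}\to Y_n$ on each admissible word of length $n$.

*Step 1: a uniform contraction.* We show that $\mathsf E\sqrt{Y_1^{(t)}}\to\mathsf E_x\sqrt{Y_1}$. This is clear for $0<x<1$.

For $x=0$, let $\delta_t\to0$ be the conditional probability of a success. The supermartingale property gives $\delta_tC_{t+1}(s+1)\le C_t(s)$. A success therefore contributes at most $\sqrt{\delta_t}$ to the expectation, while the contribution of a failure tends to $\sqrt{1-2h}$. The case $x=1$ is symmetric.

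The sequence was arbitrary. By Lemma 5 and compactness, there is $\beta<1$ such that $\mathsf E\sqrt{Y_1^{(t)}}\le\beta$ in all states with $t$ large. Iterating this bound and using Markov's inequality, we get
$$\mathsf P(Y_n^{(t)}>1)\le\beta^n,\qquad n\ge1,\tag{21}$$
in all such states.

*Step 2: the lower bound.* There are countably many words. We can therefore choose $\epsilon_t\to0$ so slowly that, on each admissible word, $|Y_n^{(t)}-Y_n|\le\epsilon_t$ for all large $t$. Let
$$\sigma_t=\inf\{n\ge1:Y_n^{(t)}\le1+\epsilon_t\}.$$
On each admissible word, $\sigma_t$ eventually makes the same decisions as $\sigma$. By (21), $\mathsf P(\sigma_t>n)\le\beta^n$, and by construction $Y^{(t)}_{\sigma_t}\le1+\epsilon_t$. Hence $\mathsf E\sigma_t\to\mathsf E_x\sigma$ and $\mathsf EY^{(t)}_{\sigma_t}\to\mathsf E_xY_\sigma$. By (2) and (11),
$$\liminf G_t(s)/C_t(s)\ge L(x).$$

*Step 3: the upper bound.* Pass to a subsequence along which $G_t(s)/C_t(s)$ tends to its upper limit $\Lambda\ge L(x)>0$. Choose $\tau_t\ge1$ with
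$$\big(1-\mathsf EY^{(t)}_{\tau_t}\big)/\mathsf E\tau_t\to\Lambda.$$
The numerator is at most $1$, so $\mathsf E\tau_t$ is bounded.

Each $\tau_t$ labels the finite words with "stop" or "continue". Along a diagonal subsequence every label is eventually constant, and the limiting labels define a stopping time $\tau\ge1$. Fatou's lemma, applied to sums over admissible words, gives
$$\mathsf E_x\tau=\sum_{n\ge0}\mathsf P_x(\tau>n)\le\liminf\mathsf E\tau_t<\infty,\qquad\mathsf E_xY_\tau\le\liminf\mathsf EY^{(t)}_{\tau_t}.$$
Therefore $\Lambda\le\mathsf E_x[1-Y_\tau]/\mathsf E_x\tau\le L(x)$. Since $L$ is continuous and $[0,1]$ is compact, Steps 2 and 3 prove (12).

*Step 4: the explicit rule.* Expectations are now unconditional. Put $T^\pm=T_{\rm o}((1\pm\epsilon)c)$. Since $\min L>0$, (12) gives $t_0$ such that
$$1-\epsilon\le\frac{G_t(s)}{L(s/t)C_t(s)}\le1+\epsilon\qquad\text{for all }t\ge t_0\text{ and all }s.$$
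All risks are positive, so for small $c$ none of $T^+,T^-,T_*$ stops before $t_0$. This gives (13), and also $G_{T_*}(S_{T_*})\le(1+\epsilon)c$.

Applying (2) at time $T_*$ to the continuation $T^--T_*$, we obtain
$$\mathsf J(T_*)-\mathsf J(T^-)\le\epsilon c\,\mathsf E[T^--T_*].$$
The rule $T^-$ is optimal for the cost $(1-\epsilon)c$. Comparing it with $T_{\rm o}$ and with $T^+$ gives
$$\mathsf J(T^-)-\mathsf J(T_{\rm o})\le\epsilon c\,\mathsf E[T^--T_{\rm o}],$$
$$(1-\epsilon)c\,\mathsf E[T^--T^+]\le\mathsf EC_{T^+}\le\frac{(1+\epsilon)c}{(1-\epsilon)\min L}.$$
Both $T_*$ and $T_{\rm o}$ are at least $T^+$. Hence, for small $c$,
$$0\le\mathsf J(T_*)-\mathsf J(T_{\rm o})\le\frac{2\epsilon(1+\epsilon)}{(1-\epsilon)^2\min L}\,c.$$
As $\epsilon$ is arbitrary, the difference is $o(c)$. ∎

### Proof of Theorem 4

We begin with an inversion. Suppose that $a_t>0$ and $a_t\sim\kappa t^be^{-\gamma t}$, with $\kappa,\gamma>0$. Let $n$ be the first $t$ with $a_t\le c$. As $c\to0$, we have $n\to\infty$ and $a_n\le c<a_{n-1}$, so $n\sim|\log c|/\gamma$. Taking logarithms in the two inequalities gives $y-o(1)\le n\le y+1+o(1)$, where
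$$y=\frac{|\log c|+b\log(|\log c|/\gamma)+\log\kappa}{\gamma}.\tag{22}$$
That is, $n=\lceil y+o(1)\rceil$. The largest root $z$ of $\kappa z^be^{-\gamma z}=c$ equals $y+o(1)$, so it may be used in place of $y$.

*The upper limit.* At $x=\frac12$ we have $\nu=\frac12$ and $\lambda_-=\lambda_+=4h/\rho^2$. By (7) and (12), whenever $x_t\to\frac12$,
$$G_t(s)\sim\kappa_{\rm up}\,t^{-1/2}R(x_t)^t.$$
By Lemmas 2 and 3, any maximizer of $G_t(\cdot)$ satisfies $x_t\to\frac12$, and always $R(x_t)\le\rho$. Since $R$ is smooth with its maximum at $\frac12$, we also have $R(\lfloor t/2\rfloor/t)=\rho+O(t^{-2})$. Thus
$$G_t(\lfloor t/2\rfloor)\sim\max_sG_t(s)\sim\kappa_{\rm up}\,t^{-1/2}\rho^t.$$
The sequence $\lfloor t/2\rfloor$ is a sample path. So $t_{\rm up}$ is at least the first $t$ with $G_t(\lfloor t/2\rfloor)\le c$, and at most the first $t$ with $\max_sG_t(s)\le c$. By the inversion, both times are $\lceil y_{\rm up}+o(1)\rceil$.

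*The lower limit.* By (3), $t_{\rm lo}$ is the first $t$ with $\min_sG_t(s)\le c$. By Lemmas 2 and 3, the ratios $s/t$ of minimizers can accumulate only at $0$ and $1$. Lemma 4 ii) and (12) then show that, for large $t$, the minimum is attained at $s=0$ or $s=t$. By (9), its symmetric version and (12),
$$G_t(0)\sim\kappa_0t^{p-1}(1-2h)^t,\qquad G_t(t)\sim\kappa_1t^{q-1}(1-2h)^t.$$
Hence $\min_sG_t(s)\sim\kappa_{\rm lo}t^{\min\{p,q\}-1}(1-2h)^t$, and the inversion gives $t_{\rm lo}=\lceil y_{\rm lo}+o(1)\rceil$. The two expansions in the theorem follow from (22). ∎
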